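# Lower bounds on anchoring for strong learning of ill-nested Multiple Context-Free Grammars

Claude

*Autonomous unpublished manuscript*

## Abstract

Clark (2021b) gave a strong learner for probabilistic multiple context-free grammars of dimension 2 that are anchored, complete, locally unambiguous and well-nested, and left the ill-nested case open. We show that well-nestedness cannot be dropped, or traded for any fixed number of anchors, when completeness refers to all productions that preserve the language. For every $k$ there are two non-isomorphic, complete, locally unambiguous grammars of rank at most $3k+2$, with $k$ anchors for each nonterminal of dimension 2, that define the same distribution over strings. For grammars with a given lexicon the bound is exact: $k$ anchors suffice at all ranks for grammars with at most $g$ ways of linking a sequence of categories if and only if $2g<(k+1)!$.

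## 1 Introduction

A theory of language acquisition has to say which properties of a grammar can be inferred from the data and which must be supplied by the learner. Well-nestedness, the ban on interleaving two discontinuous constituents, is a good test case. It has support from corpora (Kuhlmann and Nivre, 2006) and from parsing (Gómez-Rodríguez et al., 2010), but neither shows that a learner needs it. Indeed some classes of multiple context-free grammars (MCFGs) (Seki et al., 1991) can be learned weakly without it (Yoshinaka, 2009; see also Kuriyama, 2026).

Strong learning, which must recover the grammar itself, is harder: probabilistic grammars need not be identifiable from strings (Hsu et al., 2012). Clark and Fijalkow (2020) obtained a strong learner for context-free grammars by assuming *anchors* (Stratos et al., 2016), terminals that reveal the nonterminal above them. Clark (2021b) carried this over to MCFGs of dimension 2, using a completeness condition from Clark (2021a). An anchor is now a pair of terminals, and when it occurs several times in a string the learner must decide which halves belong together. Well-nestedness settles this by bracket matching. Clark left open whether the approach works without it.

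There is an obvious remedy to try. If a nonterminal has two anchors, then any one of its occurrences can be marked by using the second anchor there and the first everywhere else. One might therefore expect a few extra anchors to do the work of well-nestedness.

We show that they do not. With one anchor, a grammar in Clark's own class has the same distribution as a complete unambiguous grammar with a single ill-nested production (Theorem 1). With $k$ anchors, there are indistinguishable complete and locally unambiguous grammars of rank at most $3k+2$, whose analyses can be made to disagree on almost every sentence (Theorem 2). If only the language is given, and local unambiguity is not required, identifiability fails for every $k$ already at rank 2 (Theorem 3). Finally, for a given lexicon, the ambiguity in Theorem 2 is the least possible (Theorem 4). Throughout, a production is valid if adding it leaves the language unchanged, which is the property that Clark's distributional test is designed to detect.

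The starting point is the classical fact that antisymmetrising $k+1$ copies of a $k$-dimensional space gives zero, which underlies the trace identities of Razmyslov (1974) and Procesi (1976). By itself this only yields incomplete grammars. The main work is to realise it inside the class that one hopes to learn.

## 2 Definitions

### 2.1 Grammars

We use the normal form of Clark (2021b), without well-nestedness. Nonterminals have dimension 1 or 2. The start symbol $S$ has dimension 1 and occurs on no right hand side. A *lexical* production is $A(b)$ or $A(b,c)$, where $A\neq S$ and $b,c$ are terminals; it has rank 0.

A *nonlexical* production $A\to f(B_1,\dots,B_m)$, of rank $m\ge1$, concatenates the components of the $B_i$. It uses each exactly once, keeps the two components of each $B_i$ in order, and has no terminals or empty components. Unit productions, which just copy a nonterminal, are allowed only with $S$ on the left. The order in which the $B_i$ are listed is immaterial.

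We write $B^1,B^2$ for the components of a nonterminal of dimension 2. A production is *ill-nested* if it arranges components as $B_i^1\dots B_j^1\dots B_i^2\dots B_j^2$. Two operations on pairs will recur, of which the first is ill-nested:

$$v\oplus w=(v^1w^1,\;v^2w^2),\qquad v\ominus w=(v^1w^1,\;w^2v^2).$$

**Definition 1.** An *anchor* of $A$ is a terminal $a$, or a pair of distinct terminals $(a,a')$, such that $A(a)$ or $A(a,a')$ is the only production containing any of these terminals. A grammar is *$k$-anchored* if every nonterminal of dimension 2 has at least $k$ anchors, and every nonstart nonterminal of dimension 1 has at least two.

Clark's doubly anchored grammars are the 1-anchored ones. An isomorphism renames nonterminals and fixes terminals. So two grammars in which each nonterminal has the same anchors are isomorphic only if they are equal.

### 2.2 Forms

We postpone the lexical productions to the end of each derivation. The intermediate objects are *forms*. A form is a word over the symbols $B$ (dimension 1) and $B^1,B^2$ (dimension 2), together with a *linking*, which matches the occurrences of each $B^1$ bijectively with later occurrences of $B^2$. A linked pair counts as one occurrence of $B$.

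A production with $S$ on the left is simply a form. Let $\Phi(G)$ be the set of forms derivable from $S$ in one or more steps. The language $\mathcal L(G)$ is obtained from $\Phi(G)$ by applying lexical productions.

The *linkings of a word* in $G$ are those that it has in $\Phi(G)$. The *partners* of a position are the positions joined to it by at least one of these linkings. The number of linkings is bounded by the degree of ambiguity of $G$. In a well-nested grammar links never cross, so a word has at most one linking.

To *fill* a form is to replace each occurrence of a nonterminal by one of its anchors. Anchors occur in only one production each, which gives an observation that we use throughout. If $w$ is a filling of $\varphi$, then every derivation of $w$ passes through a form with the same word as $\varphi$, each of whose links joins the two halves of an anchor. If no anchor of dimension 2 is used twice in $w$, that form is $\varphi$ itself.

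### 2.3 Completeness and local unambiguity

**Definition 2.** A production $\pi$ over the symbols of $G$ is *valid* if $\mathcal L(G+\pi)=\mathcal L(G)$. It is *redundant* if it is the composition of two valid nonlexical productions. $G$ is *complete at rank $r$* if its productions are exactly the valid, nonredundant productions of rank at most $r$.

For well-nested grammars and productions, this validity agrees with the distributional test of Clark (2021b, Definition 4), by his Lemmas 4 and 6. Those lemmas rely on every Dyck pair of the language being generated by lexical productions of dimension 2. We use the agreement only in Theorem 1, and check this condition there.

**Lemma 1.** *Every valid nonlexical production of rank at most $r$ is a composite of one or more valid nonredundant productions of rank at most $r$.*

*Proof.* Let $\pi$ have left hand side $A$, rank $m$, and $c$ components on its right hand side. Put $\mu(\pi)=(m-1)+(c-\dim A)$, plus 1 if $A=S$. This is positive, by the restriction on unit productions, and additive under composition. Neither factor of a composition has greater rank than the result. Now use induction on $\mu$. □

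A grammar is *locally unambiguous* (LUA) if each production has a string all of whose derivations use that production in the same context, with the same tuples beneath it (Clark, 2021b, Definition 5). We will verify something stronger: each production is used in a string that has exactly one derivation. We call such a string a *witness* for the production.

### 2.4 Weights

A weighted grammar gives each production a positive weight, and each tree the product of the weights of its productions. In a nonrecursive grammar the *inside polynomial* of a nonterminal is the formal sum, over its trees, of weight times yield.

Let $I(A)$ be the total weight of the trees of $A$. Multiplying the weight of $A\to f(B_1,\dots,B_m)$ by $\prod_iI(B_i)/I(A)$ gives a probabilistic grammar, and divides the weight of every full derivation by $I(S)$. So two nonrecursive grammars in which $S$ has the same inside polynomial give the same distribution over strings. We assume that all probabilistic grammars have finite expected length.

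Two non-isomorphic probabilistic grammars with the same distribution are *twins*. A strong learner must output a grammar isomorphic to the target with probability tending to 1. No learner can do this for both of a pair of twins.

## 3 The problem

Fix $k\ge1$ and put $n=k+1$. For pairs $v_1,\dots,v_n$ and a permutation $\sigma$ of $\{1,\dots,n\}$, let

$$[v_1,\dots,v_n]_\sigma=v_1^1\cdots v_n^1\;v_{\sigma(1)}^2\cdots v_{\sigma(n)}^2 .$$

We call the $v_i$ *slots*, and extend the bracket multilinearly. For $p\in\{0,1\}$ let $E_p(v_1,\dots,v_n)$ be the sum of the brackets over all $\sigma$ of parity $p$. We abbreviate $E_p(v,\dots,v)$ to $E_p(v)$.

**Lemma 2.** *If $a$ is a linear combination of $k$ pairs of strings, then $E_0(a)=E_1(a)$.*

*Proof.* Expand both sides. Each choice of $n$ pairs has two equal entries, say the $i$th and $j$th. Replacing $\sigma$ by $(i\,j)\circ\sigma$ then changes the parity and preserves the string. □

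Suppose that $X$ generates only its $k$ anchors. The grammar with productions $S\to[X,\dots,X]_\sigma$ for even $\sigma$ has a twin that uses the odd $\sigma$. However neither is complete, because the missing productions are valid, and adding them destroys local unambiguity.

To make the missing productions invalid, $X$ needs a further yield. But that yield exposes the parity. We will give $X$ *different* further yields in the two grammars, and cancel the resulting discrepancy with other productions. These must not be redundant, and must not make the missing productions valid again.

## 4 Twin grammars

The following framework serves for Theorems 1 and 2. There is a finite set $\mathcal X$ of nonterminals of dimension 2, each with exactly $k$ anchors. The nonstart nonterminals of dimension 1 are three *fillers* $C_0,C_1,C_2$ and a *tag* $T_X$ for each $X\in\mathcal X$. These have two anchors each. There are no other lexical productions.

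Write $\gamma_i$ for the pair $(C_i,\;C_iC_i)$, which is made of three unlinked nonterminals. Each $X$ is assigned two different indices $e_0(X),e_1(X)\in\{0,1,2\}$. For $p\in\{0,1\}$, the grammar $G_p$ has the following nonlexical productions, where $X$ ranges over $\mathcal X$.

- **(P1)** $S\to CC$, for each filler or tag $C$.
- **(P2)** $X\to\gamma_{e_p(X)}$.
- **(P3)** $S\to T_X\,v^1\,T_X\,v^2$, for $v=X$ and for $v=\gamma_{e_{1-p}(X)}$.
- **(P4)** $S\to T_X[X,\dots,X]_\sigma$, for each $\sigma$ of parity $p$.
- **(P5)** Some *corrections* $S\to T_X[v_1,\dots,v_n]_\sigma$. Each slot is a member of $\mathcal X$ or some $\gamma_i$, and no member of $\mathcal X$ takes more than $k$ slots.

The two grammars are nonrecursive and $k$-anchored. They differ in (P2), so they are not isomorphic.

An *$(X,\sigma,p)$-probe* is a filling of $T_X[X,\dots,X,\gamma_{e_p(X)}]_\sigma$ that uses all $k$ anchors of $X$. It is *forbidden* if $\sigma$ has parity $1-p$.

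**Lemma 3.** *Suppose that*

*(a) $G_0$ and $G_1$ generate the same language $L$;*

*(b) $L$ contains no forbidden probe;*

*(c) every correction has a witness in its grammar.*

*Then each $G_p$ is LUA, and is complete at every rank that bounds the ranks of its productions.*

*Proof.* We first find the remaining witnesses. Strings from (P1) are the only ones of length 2, and each has one derivation. Strings from (P3) are the only longer ones with two tag letters. Each of these also has one derivation, since $e_0(X)\ne e_1(X)$. This provides witnesses for (P1)–(P3) and all lexical productions.

For (P4), fill the slots using all $k$ anchors, one of them twice. Only (P4) gives forms with $n$ occurrences of $X$. Exactly two permutations fit the string, and they differ by a transposition. Only one has parity $p$, so the string is a witness. Hence $G_p$ is LUA.

Now let $\pi$ be a valid production of any rank. Let $v$ be the tuple that it generates when its right hand side is filled with anchors, or its own tuple if it is lexical. There are three cases.

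*The left hand side is a filler or tag $C$.* For an anchor $c$ of $C$, both $cv$ and $vc$ are in $L$. A string of $L$ that begins with a filler letter, or ends with a tag letter, comes from (P1). So $v$ is an anchor of $C$. Since $\pi$ is not a unit production, it is a lexical production of $G_p$.

*The left hand side is $X\in\mathcal X$.* For an anchor $t$ of $T_X$, the string $tv^1tv^2$ is in $L$, and must come from (P3). So $v$ is an anchor of $X$, or a filling of $\gamma_{e_0(X)}$ or $\gamma_{e_1(X)}$. Hence $\pi$ either belongs to $G_p$ or is $X\to\gamma_{e_{1-p}(X)}$. The latter, applied to the last slot of (P4), would generate a forbidden probe.

*The left hand side is $S$.* Then $\pi$ is a form all of whose fillings are in $L$. If no member of $\mathcal X$ occurs in it more than $k$ times, we can fill it without repeating an anchor of dimension 2, and so $\pi\in\Phi(G_p)$. Otherwise its word, which is also the word of some form in $\Phi(G_p)$, is that of (P4). So $\pi$ is $T_X[X,\dots,X]_\sigma$ for some $\sigma$. Together with (P2) it generates an $(X,\sigma,p)$-probe. By (b), $\sigma$ has parity $p$, and again $\pi\in\Phi(G_p)$.

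Thus the valid productions are exactly the productions of $G_p$ and the forms in $\Phi(G_p)$. A form in $\Phi(G_p)$ that is not a production of $G_p$ is the composition of another such form with (P2), so it is redundant. If a start production of $G_p$ were such a composition, its witness would have a second derivation. Finally (P2) is not redundant, since it is the only valid nonlexical production for $X$ and the fillers have none. □

### 4.1 One ill-nested production

Take $k=1$, $\mathcal X=\{A\}$, and $e_p(A)=p$. Below we omit the initial tag and concatenate the two components of each pair. Then (P4) is $A\oplus A$ in $G_0$ and $A\ominus A$ in $G_1$. All weights are 1, and the corrections are

$$G_0:\quad A\ominus\gamma_1,\quad \gamma_1\ominus A,\quad \gamma_0\oplus\gamma_1,\quad \gamma_1\oplus\gamma_0,\quad \gamma_1\oplus\gamma_1;$$

$$G_1:\quad A\oplus\gamma_0,\quad \gamma_0\oplus A,\quad \gamma_0\ominus\gamma_1,\quad \gamma_1\ominus\gamma_0,\quad \gamma_0\oplus\gamma_0 .$$

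**Theorem 1.** *These grammars are 1-anchored, unambiguous twins, complete at every rank $r\ge7$. The grammar $G_1$ belongs to the learnable class $\mathfrak P_r$ of Clark (2021b), and $G_0$ has exactly one ill-nested production.*

*Proof.* Let $a$ be the anchor of $A$, and let $\gamma_i$ also denote the sum of its fillings. The inside polynomial of $A$ in $G_p$ is $a+\gamma_p$. So (P1) and (P3) contribute equally to the two grammars.

We have $a\oplus a=a\ominus a$ and $\gamma_i\oplus\gamma_i=\gamma_i\ominus\gamma_i$. Expanding (P4) and (P5) therefore gives, in either grammar,

$$\begin{aligned}&a\oplus a+a\oplus\gamma_0+\gamma_0\oplus a+a\ominus\gamma_1+\gamma_1\ominus a+\gamma_0\oplus\gamma_0+\gamma_1\oplus\gamma_1\\&\quad+\gamma_0\oplus\gamma_1+\gamma_1\oplus\gamma_0+\gamma_0\ominus\gamma_1+\gamma_1\ominus\gamma_0 .\end{aligned}$$

These eleven terms have distinct words and each arises once, so both grammars are unambiguous. The forbidden probes come from $a\ominus\gamma_0$ and $a\oplus\gamma_1$, whose words are not among the eleven. Lemma 3 applies.

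Only (P4) has two nonterminals of dimension 2 on its right hand side, and it is ill-nested only in $G_0$. Every valid production of $G_1$ is derivable in $G_1$, and hence well-nested. So $G_1$ is also complete with respect to the well-nested productions.

The anchor of $A$ is the only Dyck pair, because each other terminal $c$ occurs in the string $cc$. Hence the two notions of validity agree. Clark also requires the contexts used for LUA to be Dyck contexts. Ours can be taken to be $\square$, $c\square$ and $t\square t\square$, which qualify. So $G_1\in\mathfrak P_r$. □

Thus no learner for $\mathfrak P_7$ can be extended even to the single grammar $G_0$. Nor can any consistent test on strings decide whether a complete, unambiguous, 1-anchored target is well-nested.

## 5 Any number of anchors

For general $k$ we cancel the discrepancy by inclusion–exclusion. This needs negative terms, although all weights are positive. We obtain them from the difference between the yields of *other* nonterminals in the two grammars. Those nonterminals need corrections of their own, but a finite set of them can correct one another.

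### 5.1 Construction

A *type* is a triple $(i,j,\alpha)$, with $i\ne j$ in $\{0,1,2\}$ and $\alpha\in\{1,2,3\}$. Let $\mathcal X$ contain $4\cdot3^n+1$ nonterminals of each type. Lexical productions have arbitrary positive weights, the same in both grammars. Within polynomials, $\gamma_i$ denotes the weighted sum of its fillings.

Fix $X$ of type $(i,j,\alpha)$, and let $a$ be the weighted sum of its anchors. Set

$$e_0(X)=i,\qquad e_1(X)=j,\qquad \lambda_0=\alpha,\qquad\lambda_1=2,$$

$$g_p=\lambda_p\gamma_{e_p(X)},\qquad s=a+g_0+g_1 .$$

In $G_p$, give (P2) weight $\lambda_p$, and give the second production of (P3) weight $\lambda_{1-p}$. The other productions in (P1)–(P4) have weight 1. The inside polynomial of $X$ in $G_p$ is then $a+g_p$. Its value in $G_0$ minus its value in $G_1$ is

$$\delta(X)=\alpha\gamma_i-2\gamma_j .$$

A *task* for $X$ is a pair $(q,u)$, where $q\in\{0,1\}$ and $u$ is a sequence of $n$ symbols from $\{s,g_0,g_1\}$ that contains $g_q$. Its *sign* is $\varepsilon=(-1)^{q+|u|}$, where $|u|$ counts the entries other than $s$.

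Let $m=e_q(X)$, and let $l$ be the index different from both $i$ and $j$. Assign to the task two *helpers* in $\mathcal X$: $Y$ of type $(m,l,2+\varepsilon)$ and $Y'$ of type $(l,m,2)$. Then

$$\delta(Y)+\delta(Y')=\varepsilon\gamma_m. \tag{1}$$

There are at most $2\cdot3^n$ tasks for $X$. We can therefore choose all of their helpers to be distinct from each other and from $X$.

The corrections of $G_p$ are defined for each $X$, each task $(q,u)$ for $X$, and each of its two helpers $Z$. In $u$, replace the first $g_q$ by $Z$, and replace each $s$ by $X+g_{1-p}$. Read $g_0$ and $g_1$ as multiples of the slots $\gamma_i$ and $\gamma_j$. Call the result $u'$, and expand

$$\lambda_q\,T_X\,E_q(u')$$

as a linear combination of forms. Each form is a correction, and its coefficient, which is positive, is its weight.

A correction determines $X$ by its tag. It determines its task by its helper, which is its only nonterminal of dimension 2 other than $X$. It has at most $k$ slots $X$, as (P5) requires. Its rank is at most $3k+2$, and so are the ranks of (P1)–(P4).

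### 5.2 Correctness

**Lemma 4.** *$S$ has the same inside polynomial in $G_0$ and $G_1$.*

*Proof.* (P1) contributes equally to both. So does (P3), where the two productions together supply $s$ in either grammar.

Fix $X$, and omit the common factor contributed by its tag. In $G_q$, (P4) contributes $E_q(a+g_q)$. Since $a+g_q=s-g_{1-q}$ and $a=s-g_0-g_1$, multilinearity gives

$$E_q(a+g_q)-E_q(a)=-\sum_{u\text{ containing }g_q}(-1)^{|u|}E_q(u).$$

By Lemma 2, the contribution of (P4) to $G_0$ minus its contribution to $G_1$ is therefore

$$-\sum_{(q,u)}(-1)^{q+|u|}E_q(u), \tag{2}$$

where the sum runs over the tasks for $X$.

Now consider the corrections for one task. In $G_p$ the slot $X+g_{1-p}$ has inside polynomial $s$, whichever value $p$ takes. So the two grammars differ only in the helper's slot. Sum over both helpers, and subtract the contribution to $G_1$ from the contribution to $G_0$. By (1), the result is $\lambda_q$ times $E_q(u)$ with the first $g_q$ replaced by $\varepsilon\gamma_m$. Since $\lambda_q\gamma_m=g_q$, this equals $\varepsilon E_q(u)$, which cancels the corresponding term of (2). □

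**Lemma 5.** *Conditions (a), (b) and (c) of Lemma 3 hold.*

*Proof.* Condition (a) follows from Lemma 4.

For (b), take an $(X,\sigma,p)$-probe with $\sigma$ of parity $1-p$. By (a) it is enough to show that $G_p$ does not generate it. A derivation would begin with (P4) or (P5), with tag $T_X$. The $n$ letters after the tag identify the contents of the slots. These contents are pairwise different, so the rest of the string forces the permutation to be $\sigma$.

This rules out (P4), and leaves only corrections for tasks with $q=1-p$. The helper of such a task generates one of its own anchors, or a filling of $\gamma_{e_{1-p}(X)}$ or $\gamma_l$. The probe contains none of these.

For (c), take a correction $\pi$ of $G_p$ with tag $T_X$ and helper $Z$. Fill it using distinct anchors for its slots $X$. Every derivation of the resulting string passes through the form $\pi$. It therefore begins with a correction that has the same tag and helper, and hence the same task.

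All these corrections of $G_p$ contain the same number of occurrences of $C_{e_p(X)}$, because an entry $s$ becomes either $X$ or $\gamma_{e_{1-p}(X)}$. Rewriting an $X$ by (P2) would increase this number, and rewriting $Z$ would remove $Z$. So (P2) is not used, the derivation begins with $\pi$, and it is unique. □

**Theorem 2.** *For every $k\ge1$ and $\eta>0$ there are twins of dimension 2, with a finite language, such that:*

1. *they have the same nonterminals and lexical productions, and both are $k$-anchored, LUA, and complete at every rank $r\ge3k+2$;*
2. *in each, a word has at most $(k+1)!/2$ linkings and a position has at most $k+1$ partners;*
3. *on a set of strings of probability at least $1-\eta$, no derivation in one grammar has the same linking as a derivation in the other.*

*Proof.* Lemmas 3–5 give twins satisfying the first claim.

The word of (P4) has $n!/2$ linkings. Any other word has at most $k$ occurrences of one member of $\mathcal X$ and at most one occurrence of a second. It thus has at most $k!\le n!/2$ linkings. No member of $\mathcal X$ occurs more than $n$ times in a word, which bounds the number of partners.

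For the third claim, give the anchors of one nonterminal $X_0\in\mathcal X$ weight $M$, and all other anchors weight 1. The fillings of (P4) for $X_0$ have total weight of order $M^n$. Every other derivation uses anchors of $X_0$ at most $n-1$ times. So the probability of these fillings tends to 1 as $M$ grows. Their linkings are all even in $G_0$ and all odd in $G_1$. □

In particular, at rank $r\ge5$, requiring $\lfloor(r-2)/3\rfloor$ anchors does not make the complete LUA grammars strongly learnable.

## 6 Rank two

Clark (2021b, Theorem 1) also shows that a complete, doubly anchored, well-nested grammar is determined by its language alone, without assuming LUA. His algorithm rests on this: in the limit, it chooses productions according to which strings occur. Without well-nestedness this statement fails for every $k$, even at rank 2.

We start from an incomplete grammar $G$. Its nonterminals of dimension 2 are $A,H,K,R,Q,N_1,\dots,N_k$, with $k$ anchors each. Each such nonterminal $B$ has a tag $T_B$ with two anchors. There are two further lexical productions, $H(h,h')$ and $K(h,h')$, where $h,h'$ are new terminals.

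Let $Y,Y'$ range over $\{A,H,R\}$, let $Z$ range over $\{A,H\}$, and let $B$ range over all nonterminals of dimension 2. The nonlexical productions are

$$\begin{aligned}
R&\to Y\oplus Y'\;\mid\;Y\ominus Y'\\
Q&\to Y\ominus Y'\;\mid\;H\oplus Y\;\mid\;Q\oplus Y\;\mid\;Y\oplus Q\\
N_j&\to Z\oplus N_{j+1}\qquad(1\le j<k)\\
S&\to Q^1Q^2\;\mid\;N_1^1N_1^2\;\mid\;T_BT_B\;\mid\;B^1T_BB^2\\
S&\to K^1T_AK^2\;\mid\;R^1T_{N_j}R^2\qquad(1\le j\le k).
\end{aligned}$$

Let $L=\mathcal L(G)$. Let $\pi_0$ be the production $N_k\to A\oplus A$, and let $\pi_1$ be $A(h,h')$.

**Lemma 6.** *Each of $\pi_0,\pi_1$ is valid for $G$, but adding both changes the language. The only valid lexical production missing from $G$ is $\pi_1$.*

*Proof.* Any $A$ on a right hand side can be replaced by $H$, except in $S\to A^1T_AA^2$, where it can be replaced by $K$. So $\pi_1$ is valid.

A derivation using $\pi_0$ rewrites some $N_j$, directly below $S$, as $Z_1\oplus\dots\oplus Z_m$, with $m\ge2$ and each $Z_i\in\{A,H\}$. If the start production has a tag, then $R$ can generate the same pair in the same context. Otherwise $m=k+1$ and $Z_m=A$, and we claim that $Q$ generates the same pair.

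If some $Z_i$ is $H$, use $Q\to H\oplus Y$ there, and add the earlier slots with $Q\to Y\oplus Q$. If none is, two slots carry the same anchor $a$. Let $M$ be the $\oplus$-product of the slots between them. Then $a\oplus M\oplus a=a\ominus(M\ominus a)$, or $a\oplus a=a\ominus a$ if the slots are adjacent. This block is generated using $Q\to Y\ominus Y'$, and the remaining slots can be added on either side. So $\pi_0$ is valid.

Next, let $(b_1,b_1'),\dots,(b_{m-1},b_{m-1}')$ be distinct anchors of $A$, where $m\ge1$. Let $(b_m,b_m')$ be $(h,h')$ or an anchor of $R$. We claim that

$$b_1\cdots b_m\,b_1'\cdots b_m'\notin L. \tag{3}$$

The string contains no tag letter and no anchor of any $N_j$, so a derivation would begin with $S\to Q^1Q^2$. The string contains no anchor of $Q$, so the derivation would use $Q\to Y\ominus Y'$ or $Q\to H\oplus Y$. The first creates two nested links, whereas the only possible linking of this string has none. The second puts a letter generated by $H$ before the end of the first half, where there are only anchors of $A$. This proves (3).

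With both $\pi_0$ and $\pi_1$, the start production $S\to N_1^1N_1^2$ generates the string in (3) with $m=k+1$ and $b_m=h$. So the language changes.

Finally, if $T_B(b)$ is valid, then $tb\in L$ for an anchor $t$ of $T_B$, and so $b$ is an anchor of $T_B$. If $B(b,b')$ is valid, then $btb'\in L$. So $(b,b')$ is generated lexically by $B$, by $K$ with $B=A$, or by $R$ with $B=N_j$. An anchor of $K$ is not valid for $A$, since $A$ occurs in derivations without tags and $K$ does not. An anchor of $R$ is not valid for $N_j$, by (3) with $m=j$. Only $\pi_1$ remains. □

**Theorem 3.** *For every $k\ge1$ and $r\ge2$ there are two non-isomorphic $k$-anchored grammars of dimension 2, complete at rank $r$, that generate the same language.*

*Proof.* For $p\in\{0,1\}$, extend $G+\pi_p$ to a maximal set $P_p$ of productions of rank at most $r$, over the same symbols, that generates $L$. By maximality, $P_p$ consists exactly of its own valid productions of rank at most $r$.

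Let $G_p'$ consist of the nonredundant members of $P_p$. By Lemma 1, $\mathcal L(G'_p+\pi)=\mathcal L(P_p+\pi)$ for every $\pi$. So $G_p'$ generates $L$, has the same valid productions as $P_p$, and is complete.

Every lexical production of $G_p'$ is valid for $G$. By Lemma 6, the anchors of $G$ are therefore still anchors of $G_p'$. The production $\pi_0$ is valid for $G_0'$ but not for $G_1'$, so the grammars are not isomorphic. □

## 7 Identifiability

We now show that the bounds in part 2 of Theorem 2 cannot be lowered. The choice of an anchor acts as a colour, and we need a colouring that singles out one linking. Isolating one term by repeatedly passing to a smaller family is a familiar device in identity testing (e.g. Arvind et al., 2017). Combining it with greedy colouring gives the exact factorial.

**Lemma 7.** *Let $\mathcal M$ be a nonempty family of perfect matchings of a finite set. Suppose that $|\mathcal M|<(k+1)!$, or that each point has at most $k$ partners in $\mathcal M$. Then the points can be coloured with $k$ colours so that exactly one member of $\mathcal M$ has all its pairs monochromatic.*

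*Proof.* We choose a member $M=\{f_1,\dots,f_m\}$ one pair at a time. Let $\mathcal M_i$ consist of the members containing $f_1,\dots,f_{i-1}$. Pick a point $x_i$ outside those pairs. Let $D_i$ be the set of its partners in $\mathcal M_i$, and put $d_i=|D_i|$. Choose $y_i\in D_i$ so that $f_i=\{x_i,y_i\}$ lies in as few members of $\mathcal M_i$ as possible. Then $1\le|\mathcal M_{i+1}|\le|\mathcal M_i|/d_i$, and so

$$\prod_i d_i\le|\mathcal M|.$$

Each point of $D_i\setminus\{y_i\}$ lies in some $f_j$ with $j>i$. Colour the pairs in the order $f_m,\dots,f_1$. Give both points of $f_i$ the least positive integer not used on $D_i\setminus\{y_i\}$. This colour is at most $d_i$.

If colour $k+1$ is used, then so are all smaller colours. There are then distinct indices whose values $d_i$ are at least $1,2,\dots,k+1$ respectively. This contradicts either hypothesis, so $k$ colours suffice.

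Let $M'\in\mathcal M$ differ from $M$, and take the first $i$ with $f_i\notin M'$. Then $M'$ joins $x_i$ to a point of $D_i\setminus\{y_i\}$, which has a different colour. □

**Theorem 4.** *Let $G_0,G_1$ be $k$-anchored probabilistic grammars, complete at rank $r$, with the same nonterminals, the same set of lexical productions, and the same distribution $\mathbb P$. Suppose that either*

1. *in both grammars, every word has fewer than $(k+1)!/2$ linkings; or*
2. *$k\ge2$ and, in at least one of the grammars, every position of every word has at most $k$ partners.*

*Then $G_0$ and $G_1$ have the same productions.*

*Proof.* Rescale both grammars to the bottom-up parameterisation (Clark, 2021b, Section 6). This preserves the weight of every full derivation, and makes the weight of an anchoring production equal to the expected number of occurrences of its anchor. Anchors therefore have the same weights in both grammars.

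Let $W_p(\varphi)$ be the total weight of the derivations of the form $\varphi$ in $G_p$. Fix a word, and let $w$ be a filling of some form with that word. Then

$$\mathbb P(w)=\kappa(w)\sum_\varphi W_p(\varphi), \tag{4}$$

where the sum is over the forms of which $w$ is a filling. The factor $\kappa(w)>0$ is the product of the anchor weights, and does not depend on $p$.

Let $\mathcal M$ be the set of linkings of the fixed word on which $W_0$ and $W_1$ differ. Under the first hypothesis, $|\mathcal M|<(k+1)!$.

Under the second, take two positions labelled $B^1$ and $B^2$. Use the second anchor of $B$ at these positions, and first anchors everywhere else. The resulting string is in the language exactly when the two positions are partners. So the grammars have the same partner relation, and each position has at most $k$ partners in $\mathcal M$.

Suppose that $\mathcal M$ is nonempty. Take the colouring from Lemma 7, and use the $c$th anchor at positions of colour $c$. Fill the positions of dimension 1 arbitrarily. Exactly one term of (4) then differs between $p=0$ and $p=1$, which is a contradiction. Hence $W_0=W_1$, and in particular $\Phi(G_0)=\Phi(G_1)$.

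By Lemma 1 and completeness, a valid nonlexical production of $G_p$ of rank at most $r$ is a composite of productions of $G_p$. It therefore produces no form outside the common set of forms, and so it is valid for $G_{1-p}$ too. Lexical productions are never redundant, so the valid ones are just those that the grammars share. The grammars thus have the same valid productions of rank at most $r$, and by completeness the same productions. □

Theorem 2 shows that "fewer than" cannot be weakened to "at most" in the first hypothesis, and that $k$ partners cannot be raised to $k+1$ in the second. Theorem 1 shows that the second needs $k\ge2$. In particular we have an exact answer in terms of linkings.

**Corollary 1.** *Consider complete $k$-anchored probabilistic grammars of dimension 2 with at most $g$ linkings per word. Their productions are determined by the rank bound, nonterminals, lexical productions and distribution if and only if $2g<(k+1)!$. The same holds if the grammars are also required to be LUA.*

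The number of anchors needed therefore grows as $(1+o(1))\log g/\log\log g$.

## 8 Discussion

One might have thought that well-nestedness helps the learner because it makes the linking unique. Theorem 1 shows that this is not enough, since both grammars there are unambiguous. What helps is that all the candidate grammars assign the *same* linking. A second anchor lets the learner observe individual links, but not always how the links combine. For instance, when $k\ge2$ the even and the odd permutations use exactly the same links.

The results concern completeness with respect to the productions that preserve the language. One could instead define validity by testing a production on anchors alone, and obtain a different class, about which we claim nothing. Such a test would accept both parities in Section 5, although adding the wrong parity changes the language. Whatever the definitions, a strongly learnable class must omit at least one member of each pair of twins.

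**Language acquisition.** With one anchor per discontinuous category, a learner that sees only strings cannot in general discover whether its target is well-nested. If it has that preference, it must get it from somewhere else. This is a limited kind of innateness argument. The grammars are artificial, and information about meaning could separate them. Moreover a well-nested grammar has at most one partner per position. So by Theorem 4, once it has two anchors it has no complete twin with the same lexicon and rank bound.

**Future work.** The rank in Theorem 2 grows with $k$, and we give no matching upper bound on the number of anchors in terms of rank. Theorem 3 holds at fixed rank, but concerns languages; we do not claim that its grammars are LUA or can be given the same distribution. Theorem 4 assumes that the lexicon is known, and establishes identifiability rather than an efficient algorithm.

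**Conclusion.** Well-nestedness cannot be removed from the strong learning theorem for complete, locally unambiguous MCFGs, and no number of anchors independent of the rank compensates for its removal. With the lexicon given, $k$ anchors are enough exactly until a word can have $(k+1)!/2$ linkings.
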